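\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{Rank-Based Model-Free Policy Search for Undiscounted LQR\\ with Quantile Gradient Dominance and Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that gradient dominance in the undiscounted linear quadratic regulator (LQR) extends from the mean cost to every quantile of the cost. We consider a linear controller with Gaussian exploration whose variance decays along each rollout. We first prove that the natural gradient flow of the mean improves the entire cost distribution in the stochastic order, and that this can fail without monotone decay. It follows that each quantile is gradient dominated on the whole stabilizing set, and that every bounded, nonconstant, monotone transformation of the cost leaves the Riccati gain as the only stationary point. We then analyze two methods that never observe a cost value. Policy gradient with one noisy bit per rollout converges globally. The cross-entropy method, which refits the gain by least squares to the cheapest rollouts, converges globally and linearly with no step size, for every stabilizable plant and every exploration amplitude, under a decay rate that depends only on the dimensions. Both methods return an $\epsilon$-optimal controller from $\widetilde O(1/\epsilon)$ rollouts.
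\end{abstract}

\section{Introduction}
The linear quadratic regulator (LQR) is the standard test case for policy search in continuous control. Its expected cost is nonconvex in the feedback gain, but it is gradient dominated, so policy gradient (PG) finds the optimal gain \citep{fazel2018}. This property underlies sample-complexity bounds for zeroth-order methods \citep{malik2019,mohammadi2021,li2026} and for score-function methods \citep{moghaddam2024}. Recently, \citet{sharma2026} wrapped the linear controller in Gaussian noise that decays along each rollout. They showed that the undiscounted expected cost remains finite and is still minimized by the Riccati gain. Assuming an unbiased gradient estimator of norm at most one, they obtained an $\widetilde O(\epsilon^{-3})$ sample bound, up to a residual caused by exploration.

These results concern the mean cost, while many methods in use do not optimize the mean. They clip or exponentiate returns, observe only success or failure, or rank rollouts and imitate the best ones. Examples are reward-weighted regression \citep{peters2007} and the cross-entropy method \citep{mannor2003}. Exploration makes the cost random, so each nonlinear transformation defines a new objective. This objective is not additive over time, and the cost-difference argument behind gradient dominance does not apply to it.

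Accordingly, much less is known about such methods. \citet{strupl2022} prove global convergence of reward-weighted regression without function approximation or nonlinear reward transformations, and show that such transformations can change the optimal policy. Rank-based updates improve a quantile monotonically \citep{akimoto2013,ollivier2017}, which does not exclude local optima. Gradient methods for percentile risk criteria \citep{tamar2015,chow2018} and for preferences with an unknown link \citep{zhangying2025} have local guarantees. In linear-quadratic control, global convergence is known for the exponential criterion \citep{zhang2021}, which has its own Riccati equation \citep{jacobson1973}. We know of no global result for quantiles of the LQR cost, or for the cross-entropy method on LQR.

We obtain both under the decaying wrapper of \citet{sharma2026}. Decay was introduced there to keep the cost finite. We show that it also makes one direction in gain space improve all monotone criteria at once. Our contributions are the following.
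\begin{itemize}
\item \textbf{Gradient dominance of every quantile.} We derive an exact formula for the change of the cost distribution along the natural gradient. It implies that every quantile is gradient dominated on the entire stabilizing set. The constant is that of the mean, multiplied by a factor that depends only on the quantile level.
\item \textbf{Policy gradient from one bit.} The score-function update converges to the Riccati gain when the cost is replaced by a bounded noisy signal whose mean is an unknown monotone function of the cost. There is no residual, and the required estimator properties are proved.
\item \textbf{Global convergence of the cross-entropy method.} Repeated least-squares imitation of the cheapest rollouts converges linearly from any stabilizing gain. The method has no step size, and it suffices to spread the exploration over $O(m+\sqrt n)$ time steps, where $m$ and $n$ are the input and state dimensions. We also give a polynomial finite-sample bound.
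\end{itemize}
\textbf{Organization.} Section~\ref{sec:problem} states the problem. Section~\ref{sec:dist} studies the cost distribution, and Section~\ref{sec:alg} describes the two algorithms. Section~\ref{sec:conv} presents the optimality and convergence results. All proofs are in Appendix~\ref{app}.

\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The symbols $c$ and $C$ denote positive constants that may change between occurrences. The notation $\widetilde O$ hides logarithmic factors.

\section{Problem Formulation}\label{sec:problem}
We consider the system and stochastic wrapper policy
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad u_t=Kx_t+\varepsilon_t,\qquad \varepsilon_t=\sigma_tz_t,
\end{equation}
where $x_t\in\R^n$, $u_t\in\R^m$, and the $z_t\sim\mathcal N(0,\Omega)$ are independent of each other and of $x_0$. The stage cost is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$. The learner knows none of $A,B,Q,R$. The following assumption is in force throughout.

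\begin{assumption}\label{as}
The pair $(A,B)$ is stabilizable, $Q,R,\Omega\succ0$, and $x_0\sim\mathcal N(0,\Sigma_0)$ with $\Sigma_0\succ0$. The schedule $(\sigma_t)$ is positive and nonincreasing, with $s:=\sum_{t\ge0}\sigma_t^2<\infty$.
\end{assumption}

The schedule of \citet{sharma2026} is $\sigma_t=\sigma/(t+1)$. We change state and input coordinates so that $\Sigma_0=I$ and $\Omega=I$, and we measure all norms in these coordinates.

Let $F_K:=A+BK$, and let $\mathcal S$ be the set of gains for which $F_K$ is Schur stable. For $K\in\mathcal S$, let $P_K$ solve $P_K=Q+K^\top RK+F_K^\top P_KF_K$, and define
\[
R_K:=R+B^\top P_KB,\qquad E_K:=RK+B^\top P_KF_K,\qquad S_K:=\sum_{t\ge0}\E[x_tx_t^\top]\succeq I.
\]
Our object of study is the random total cost $Z_K:=\sum_{t\ge0}c_t$. We write $Z_K^H$ for the sum over $t<H$. The mean costs with and without exploration are
\[
J_\pi(K):=\E[Z_K]=\tr P_K+s\tr R_K,\qquad J_\mu(K):=\tr P_K.
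\]
Let $K^*$ be the Riccati gain, so that $E_{K^*}=0$ and $P_K\succeq P_{K^*}$. \citet{sharma2026} show that $K^*$ is the unique minimizer of $J_\pi$ and that
\begin{equation}\label{eq:deploy}
J_\mu(K)-J_\mu^*\le J_\pi(K)-J_\pi^*,
\end{equation}
where stars denote values at $K^*$. Up to a constant, $J_\pi$ is the classical LQR cost with initial covariance $I+sBB^\top$. Its sublevel sets are therefore compact in $\mathcal S$, and \citet[Lemmas 1 and 11]{fazel2018} give
\begin{equation}\label{eq:fazel}
\nabla J_\pi(K)=2E_KS_K,\qquad
\frac{\|E_K\|_F^2}{\|R_K\|}\le J_\pi(K)-J_\pi^*\le C_0\|E_K\|_F^2,\qquad C_0:=\frac{\|S_{K^*}\|}{\lambda_{\min}(R)}.
\end{equation}

We study two families of objectives beyond the mean. The first consists of the quantiles $q_\alpha(K)$ of $Z_K$, for $\alpha\in(0,1)$. The second consists of the \emph{monotone criteria}
\[
\Phi(K):=\E[\varphi(Z_K)],
\]
where $\varphi:[0,\infty)\to[0,1]$ is nondecreasing and is not constant on $(0,\infty)$. No continuity or convexity is required. For example, $\varphi(z)=\one\{z>\tau\}$ gives the probability of exceeding a budget $\tau$.

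\section{Cost Distribution under Exploration}\label{sec:dist}
We first show that $K^*$ is optimal for all these objectives. We then show that they share a descent direction at every other stabilizing gain.

\subsection{Optimality in Distribution}
Fix $K\in\mathcal S$ and any trajectory of the plant, and set $r_t:=u_t-Kx_t$. Telescoping $x_t^\top P_Kx_t$ gives
\begin{equation}\label{eq:path}
\sum_{t<H}c_t=x_0^\top P_Kx_0-x_H^\top P_Kx_H+\sum_{t<H}\big(r_t^\top R_Kr_t+2r_t^\top E_Kx_t\big).
\end{equation}
Under \eqref{eq:sys}, the trajectory is almost surely square summable, and hence
\begin{equation}\label{eq:split}
Z_K=\bar Z_K+2\sum_{t\ge0}\varepsilon_t^\top E_Kx_t,\qquad
\bar Z_K:=x_0^\top P_Kx_0+\sum_{t\ge0}\varepsilon_t^\top R_K\varepsilon_t.
\end{equation}

\begin{proposition}\label{prop:opt}
Let $Z$ be the total cost of the inputs $u_t=\bar u_t+\varepsilon_t$, where $\bar u_t$ is any measurable function of $(x_0,\varepsilon_0,\ldots,\varepsilon_{t-1})$. Then $\Prob(Z\le\tau)\le\Prob(Z_{K^*}\le\tau)$ for every $\tau$.
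\end{proposition}

This ordering does not hold path by path, since the noise can correct the errors of a poor gain. It also says nothing about local minima, which we consider next.

\subsection{A Common Descent Direction}
Up to a factor of two, the natural gradient flow of $J_\pi$ is
\begin{equation}\label{eq:flow}
\dot K=-E_K.
\end{equation}
Without exploration, this flow lowers the cost of every trajectory, because it decreases $P_K$. With exploration, we must also control the cross term in \eqref{eq:split}. Let $\Psi_K$ and $\psi_K$ denote the distribution function and density of $Z_K$.

\begin{theorem}[Descent in Distribution]\label{thm:descent}
For every $K\in\mathcal S$ there is a probability density $\widetilde\psi_K$ such that, for all $\tau>0$,
\begin{equation}\label{eq:master}
\big\langle\nabla_K\Prob(Z_K>\tau),E_K\big\rangle=\widetilde\psi_K(\tau)\,\big\langle\nabla J_\pi(K),E_K\big\rangle.
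\end{equation}
At $\tau=q_\alpha(K)$ we have $\psi_K(\tau)>0$ and
\begin{equation}\label{eq:ratio}
a_\alpha\le\frac{\widetilde\psi_K(\tau)}{\psi_K(\tau)}\le b_\alpha,\qquad
a_\alpha:=\frac{\alpha^4}{80},\qquad b_\alpha:=\frac{C}{\alpha^{9/2}(1-\alpha)^{3/2}},
\end{equation}
where $C$ is an absolute constant. In particular, away from $K^*$, the flow \eqref{eq:flow} strictly decreases $\Prob(Z_K>\tau)$ for all $\tau>0$ simultaneously.
\end{theorem}

To see the role of decay, note that the policy score in the direction $E_K$ is formally $\sum_t\sigma_t^{-2}\varepsilon_t^\top E_Kx_t$. Since $\sigma_t^{-2}$ is nondecreasing, this is a nonnegative combination of the tail sums $\sum_{t\ge k}\varepsilon_t^\top E_Kx_t$. By \eqref{eq:split}, twice such a tail sum is exactly the difference between $Z_K$ and its average over the signs of $\varepsilon_k,\varepsilon_{k+1},\ldots$. It is therefore nonnegatively correlated with every increasing function of $Z_K$. Appendix~\ref{app}(\ref{it:example}) gives a nonmonotone schedule for which the flow increases the upper quantiles.

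\section{Model-Free Policy Search without Cost Values}\label{sec:alg}
Both methods below collect $N$ independent rollouts of length $H$ under the current gain $K_k$. The exploration schedule restarts in each rollout.

\subsection{One-Bit Policy Gradient}
Suppose that each rollout receives a score $Y\in[0,1]$ whose conditional mean, given the rollout, is $\varphi(Z_K^H)$. Here $\varphi$ is as in Section~\ref{sec:problem} and is unknown to the learner. The score may be a single failure bit. We use the update of \citet{williams1992},
\begin{equation}\label{eq:pg}
K_{k+1}=K_k-\zeta\widehat g_k,\qquad
\widehat g_k:=\frac1N\sum_{i=1}^NY^{(i)}\sum_{t<H}\sigma_t^{-2}\varepsilon_t^{(i)}x_t^{(i)\top}.
\end{equation}

\subsection{Cross-Entropy Method}
Algorithm~\ref{alg:ce} only needs to know which rollouts are the cheapest. It is the action-space cross-entropy method with a fixed exploration schedule and an unweighted least-squares fit. The fit commutes with linear changes of coordinates, so the learner need not know $\Sigma_0$.

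\begin{algorithm}[h]
\caption{Cross-Entropy Method for Undiscounted LQR}\label{alg:ce}
\KwIn{$K_0\in\mathcal S$, schedule $(\sigma_t)$, elite fraction $\alpha\in(0,1)$, $H$, $N$, $T$.}
\For{$k=0,\ldots,T-1$}{
Collect $N$ independent rollouts of length $H$ from \eqref{eq:sys} with gain $K_k$\;
Let $\mathcal I_k$ index the $\lceil\alpha N\rceil$ rollouts of lowest cost\;
Set $K_{k+1}\in\arg\min_K\sum_{i\in\mathcal I_k}\sum_{t<H}\|u_t^{(i)}-Kx_t^{(i)}\|^2$\;
}
\KwOut{The controller $u=K_Tx$.}
\end{algorithm}

The population version of this update, corresponding to $N=H=\infty$, is
\begin{equation}\label{eq:pop}
K^+:=\E\Big[w\sum_{t\ge0}u_tx_t^\top\Big]\,\E\Big[w\sum_{t\ge0}x_tx_t^\top\Big]^{-1},\qquad w:=\one\{Z_K\le q_\alpha(K)\}.
\end{equation}
No step restriction is needed for stability. The reason is the Lyapunov argument used for the covariance formulation of LQR \citep[see][]{cohen2018}.

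\begin{proposition}[Stability of the Fit]\label{prop:fit}
Let $\widehat\E$ denote integration against a finite positive measure on plant trajectories of length $H\le\infty$, with finite total second moment and with $x_\infty:=0$. Suppose $\Sigma':=\widehat\E[x_0x_0^\top-x_Hx_H^\top]\succ0$. Then the minimizer $K'$ of $\widehat\E\sum_{t<H}\|u_t-Kx_t\|^2$ is unique and stabilizing. With $r_t:=u_t-K'x_t$ and $\Xi:=\widehat\E\sum_{t<H}r_tr_t^\top$,
\begin{equation}\label{eq:fit}
\widehat\E\sum_{t<H}c_t=\tr(P_{K'}\Sigma')+\tr(R_{K'}\Xi).
\end{equation}
\end{proposition}

\section{Optimality, Convergence, and Sample Complexity}\label{sec:conv}
We first convert Theorem~\ref{thm:descent} into gradient dominance, and then give guarantees for the two algorithms.

\subsection{Gradient Dominance}
\begin{theorem}[Quantile Gradient Dominance]\label{thm:quantile}
For every $\alpha\in(0,1)$, the function $q_\alpha$ is twice continuously differentiable on $\mathcal S$. Every $K\in\mathcal S$ satisfies
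\begin{gather}
a_\alpha\big(J_\pi(K)-J_\pi^*\big)\le q_\alpha(K)-q_\alpha(K^*)\le b_\alpha\big(J_\pi(K)-J_\pi^*\big),\label{eq:gaps}\\
q_\alpha(K)-q_\alpha(K^*)\le\frac{b_\alpha}{a_\alpha^2}\cdot\frac{C_0}{4}\,\|\nabla q_\alpha(K)\|_F^2.\label{eq:qgd}
\end{gather}
\end{theorem}

The constant $C_0/4$ is the one that \eqref{eq:fazel} gives for the mean. The additional factor is independent of the plant, the dimensions, the gain, and the schedule.

\begin{corollary}[Monotone Criteria]\label{cor:phi}
Every monotone criterion $\Phi$ is twice continuously differentiable on $\mathcal S$, satisfies $\Phi<\sup\varphi$, and has $K^*$ as its only stationary point. For each $b<\sup\varphi$, the set $\mathcal K:=\{K\in\mathcal S:\Phi(K)\le b\}$ is compact. There are constants $c,C>0$ such that, on $\mathcal K$,
\[
c\big(J_\pi(K)-J_\pi^*\big)\le\Phi(K)-\Phi(K^*)\le C\|\nabla\Phi(K)\|_F^2.
\]
\end{corollary}

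\subsection{Convergence of One-Bit Policy Gradient}
\begin{theorem}\label{thm:pg}
Suppose $\sigma_{t+1}/\sigma_t\to1$ and $K_0\in\mathcal S$. There are a step size $\zeta>0$ and a constant $C$, depending on the problem data, $\varphi$, and $K_0$, with the following property. Let $0<\epsilon\le1/C$ and $\delta\in(0,1)$, and choose
\[
T\ge C\log(1/\epsilon),\qquad \sum_{t\ge H}\sigma_t^2\le\frac{\sqrt\epsilon}{C},\qquad N\ge\frac{CHT}{\delta\epsilon}.
\]
Then, with probability at least $1-\delta$, the iterates $K_0,\ldots,K_T$ of \eqref{eq:pg} are stabilizing and $J_\mu(K_T)-J_\mu^*\le\epsilon$.
\end{theorem}

For fixed $\delta$, the schedule $\sigma/(t+1)$ requires $\widetilde O(\epsilon^{-3/2})$ rollouts. The schedule $\sigma e^{-\sqrt t}$ requires $\widetilde O(\epsilon^{-1})$ rollouts of length $O(\log^2(1/\epsilon))$. The latter is the order in $\epsilon$ that \citet{moghaddam2024} obtain from numerical costs.

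\subsection{Convergence of the Cross-Entropy Method}
In this subsection and its proofs, $c$, $c_1$, and $C$ depend only on $\alpha$. We write
\[
J_0:=J_\pi(K_0),\qquad\lambda_Q:=\lambda_{\min}(Q),\qquad d:=n+\frac{ms^2}{\sum_t\sigma_t^4}.
\]

\begin{theorem}[Global Linear Convergence]\label{thm:ce}
There are $c_1,c\in(0,1)$ such that the following holds. Suppose
\begin{equation}\label{eq:spread}
\sigma_0^2\sqrt d\,\min\Big\{\frac1s,\ \|B\|^2+\frac{\|R\|}{\lambda_Q}\Big\}\le c_1.
\end{equation}
Then, from every $K_0\in\mathcal S$, the iterates $K_{k+1}=K_k^+$ are stabilizing and satisfy
\[
J_\pi(K_k)-J_\pi^*\le\frac7{\alpha^3}(1-\gamma)^k(J_0-J_\pi^*),\qquad\gamma:=\frac{c\,\sigma_0^2}{C_0J_0}.
\]
\end{theorem}

Any schedule, including $\sigma/(t+1)$, satisfies \eqref{eq:spread} when its amplitude is small enough. The condition can also be met with no knowledge of the plant. Take
\begin{equation}\label{eq:geom}
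\sigma_t^2=\sigma^2(1-1/\ell)^t,\qquad \ell\ge C(m+\sqrt n).
\end{equation}
Then $s=\sigma^2\ell$ and $d\le n+2m\ell$, so the left side of \eqref{eq:spread} is at most $\sqrt{n+2m\ell}/\ell\le c_1$. Thus the same iteration converges for every stabilizable plant of the given dimensions, every $Q,R\succ0$, and every $\sigma>0$.

\begin{theorem}[Finite-Sample Complexity]\label{thm:samples}
Run Algorithm~\ref{alg:ce} with the schedule \eqref{eq:geom}. Let $\epsilon\in(0,J_0]$, $\delta\in(0,1)$, $p:=n+m$, and $t_0:=\ell+J_0/\lambda_Q$. Suppose
\[
T\ge\frac C\gamma\log\frac{2J_0}{\epsilon},\qquad
N\ge\frac{Cp^2J_0^2}{\gamma^2\lambda_Q\,\epsilon}\log^3\frac{pNT}{\delta},\qquad
H\ge Ct_0\log\frac{pNTt_0}{\delta}.
\]
Then, with probability at least $1-\delta$, all iterates are stabilizing and $J_\mu(K_T)-J_\mu^*\le\epsilon$.
\end{theorem}

The total number of transitions is $NHT=\widetilde O(1/\epsilon)$, with polylogarithmic dependence on $1/\delta$. We have not optimized the constants.

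\section{Conclusion}
Under decaying Gaussian exploration, the natural gradient improves the whole distribution of the LQR cost, and every quantile inherits gradient dominance from the mean. Policy gradient with monotone feedback and the cross-entropy method both converge globally to the Riccati gain without observing a cost value. The analysis uses a Gaussian initial state, a stabilizing initial gain, and a plant without process noise. Process noise changes the question, since different criteria then have different optimal gains \citep{jacobson1973}. Whether each quantile still has a benign landscape in that setting remains open, as does the convergence of cross-entropy methods that also adapt the exploration covariance.

\appendix
\section{Proofs}\label{app}
\begin{enumerate}[label=(\roman*),ref=\roman*,leftmargin=0pt,itemindent=2.5em,itemsep=9pt,listparindent=1em]

\item \textbf{Gaussian quadratic forms.}
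Let $\xi$ be a sequence of independent standard normal variables. Let $M$ be a symmetric trace-class operator on square-summable sequences, with orthonormal eigenbasis $(v_i)$ and eigenvalues $(\lambda_i)$. Define $Z_M:=\sum_i\lambda_i\omega_i^2$, where the $\omega_i:=v_i^\top\xi$ are independent standard normal variables. The map $M\mapsto Z_M$ is the continuous linear extension of $M\mapsto\xi^\top M\xi$ from the trace norm to $L^2$. We have $\E Z_M=\tr M$ and $\operatorname{Var}Z_M=2\|M\|_F^2$.

Let $\Psi$ and $\psi$ be the distribution function and density of $Z_M$. A subscript $i$ refers to $Z_M+\lambda_iX$, and a subscript $ij$ refers to $Z_M+\lambda_iX+\lambda_jX'$, where $X,X'$ are $\chi_2^2$ variables independent of each other and of $\xi$. Weighting a $\chi^2_1$ density by its argument gives the $\chi^2_3$ density. Hence, for $i\ne j$,
\begin{equation}\label{eq:bias}
\Psi_i(\tau)=\E[\omega_i^2\one\{Z_M\le\tau\}],\qquad
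\Psi_{ij}(\tau)=\E[\omega_i^2\omega_j^2\one\{Z_M\le\tau\}].
\end{equation}

We use two classical facts, which pass to infinite sums by truncation. First, if $M\succeq0$, then $\Psi$ is log-concave, since it is the Gaussian measure of the sublevel sets of a convex function \citep{prekopa1973}. Second, a quadratic polynomial $f$ of Gaussian variables satisfies $\Prob(|f|\le a(\E f^2)^{1/2})\le C\sqrt a$ \citep{carbery2001}. In particular,
\begin{equation}\label{eq:cw}
\sup_\tau\Prob\big(|Z_M-\tau|\le a\|M\|_F\big)\le C\sqrt a.
\end{equation}
The device of adding $\chi_2^2$ variables in part (b) below is familiar from extremal problems for quadratic forms \citep{szekely2003}.

\begin{lemma}\label{lem:forms}
\textup{(a)} Where the eighth largest eigenvalue of $M$ is positive, $\Psi(\tau)$ is jointly $C^2$ in $(M,\tau)$ for the trace norm. Its first two derivatives are bounded in terms of a lower bound on that eigenvalue alone.

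For \textup{(b)} and \textup{(c)}, let $M\succeq0$ have infinite rank and let $\tau>0$. Set $\alpha:=\Psi(\tau)\in(0,1)$, $\nu:=\|M\|_F$, and $g:=\sum_i\lambda_i\psi_i(\tau)v_iv_i^\top$.

\textup{(b)} The derivative of $1-\Psi(\tau)$ in a symmetric trace-class direction $O$ is $\sum_i(v_i^\top Ov_i)\psi_i(\tau)$. If $\tr O=0$, then $\E[Z_O\one\{Z_M\le\tau\}]=-2\tr(gO)$. Moreover,
\begin{equation}\label{eq:divided}
\lambda_i\psi_i-\lambda_j\psi_j=(\lambda_i-\lambda_j)\psi_{ij}.
\end{equation}

\textup{(c)} For $i\ne j$, with absolute constants,
\[
\psi(\tau)\ge\frac{c(\alpha(1-\alpha))^{3/2}}{\nu},\qquad
\frac{\alpha^4}{80}\psi(\tau)\le\psi_{ij}(\tau)\le\frac{C}{\alpha^3\nu}.
\]

\textup{(d)} For any $M\succeq0$ and any event $\mathcal A$, we have $\E[Z_M\one_{\mathcal A}]\ge\Prob(\mathcal A)^3\tr(M)/7$.
\end{lemma}

\noindent\emph{Proof.}
(a) The characteristic function of $Z_M$ is $\chi(\theta)=\det(I-2\mathrm i\theta M)^{-1/2}$. Its derivative in the direction $O$ is
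\begin{equation}\label{eq:char}
\mathrm i\theta\,\chi(\theta)\tr\big((I-2\mathrm i\theta M)^{-1}O\big).
\end{equation}
The resolvent has norm at most one, so the first and second derivatives of $\chi$ in $M$ are bounded by $|\theta\chi|$ and $3\theta^2|\chi|$. If eight eigenvalues are at least $\lambda>0$, then $|\chi(\theta)|\le(1+4\theta^2\lambda^2)^{-2}$. We may therefore differentiate twice under the integral in
\[
1-\Psi(\tau)=\frac12+\frac1\pi\int_0^\infty\frac{\operatorname{Im}\big(e^{-\mathrm i\theta\tau}\chi(\theta)\big)}{\theta}\,d\theta.
\]

(b) The characteristic function of $\psi_i$ is $\chi/(1-2\mathrm i\theta\lambda_i)$. Inserting \eqref{eq:char} in the inversion formula gives the first claim. Comparing characteristic functions gives \eqref{eq:divided} and also $\Psi_i=\Psi-2\lambda_i\psi_i$. Since $Z_M$ is even in each $\omega_i$, \eqref{eq:bias} gives
\[
\E[Z_O\one\{Z_M\le\tau\}]=\sum_i(v_i^\top Ov_i)\Psi_i(\tau)=\alpha\tr O-2\tr(gO).
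\]

(c) Write $q_\beta$ for a $\beta$-quantile of $Z_M$, and take $\beta=(1+\alpha)/2$. Log-concavity gives
\[
\frac{\psi(\tau)}{\alpha}\ge\frac{\log(\beta/\alpha)}{q_\beta-\tau}\ge\frac{1-\alpha}{2(q_\beta-\tau)}.
\]
Chebyshev's inequality gives $q_\beta-\tau\le C\nu(\alpha(1-\alpha))^{-1/2}$. This proves the first bound.

Since $\Prob(|\omega_i|<\alpha/2)\le0.4\alpha$, \eqref{eq:bias} gives $\Psi_{ij}(\tau)\ge(\alpha/2)^4(0.2\alpha)=\alpha^5/80$. Log-concavity gives $\psi(z)\ge\Psi(z)\psi(\tau)/\alpha$ for all $z\le\tau$. Averaging at $z=\tau-\lambda_iX-\lambda_jX'$ yields
\[
\psi_{ij}(\tau)\ge\Psi_{ij}(\tau)\psi(\tau)/\alpha\ge\alpha^4\psi(\tau)/80.
\]
Finally, $\Psi_{ij}$ is itself the distribution function of a positive semidefinite form, so it is log-concave. We have $\Psi_{ij}(q_{\alpha/2})\ge(\alpha/2)^5/80$, and $\tau-q_{\alpha/2}\ge c\alpha^2\nu$ by \eqref{eq:cw}. Therefore
\[
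\psi_{ij}(\tau)\le\frac{\psi_{ij}(\tau)}{\Psi_{ij}(\tau)}\le\frac{-\log\Psi_{ij}(q_{\alpha/2})}{\tau-q_{\alpha/2}}\le\frac C{\alpha^3\nu}.
\]

(d) With $a=\Prob(\mathcal A)$, we have $\E[\omega_i^2\one_{\mathcal A}]\ge(a/2)^2(0.6a)\ge a^3/7$ for each $i$. Multiply by $\lambda_i$ and sum.\hfill$\square$

\item \textbf{The cost operator and sign averaging.}
Fix $K\in\mathcal S$. Index the blocks of $\xi:=(x_0,z_0,z_1,\ldots)$ by $-1,0,1,\ldots$, and let $\Pi_t$ project onto block $t$. Let $\Lambda:=\operatorname{diag}(I_n,\sigma_0I_m,\sigma_1I_m,\ldots)$, which is Hilbert--Schmidt, and let $\eta:=\Lambda\xi=(x_0,\varepsilon_0,\varepsilon_1,\ldots)$. For $\Gamma\in\R^{m\times n}$, define
\[
(L_\Gamma\eta)_{-1}:=0,\qquad(L_\Gamma\eta)_t:=\Gamma x_t\quad(t\ge0),
\]
where $x$ is the trajectory generated by $\eta$ under $K$. This operator is strictly block lower triangular, and it is bounded because $F_K$ is stable. By \eqref{eq:split}, $Z_K=Z_{M_K}$, where
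\[
M_K:=\Lambda G_K\Lambda,\qquad G_K:=\operatorname{diag}(P_K,R_K,R_K,\ldots)+L_{E_K}+L_{E_K}^\top.
\]
The operator $M_K$ is trace class and positive semidefinite. It is injective, since zero cost forces $\eta=0$.

For small $\Gamma$, the gain $K+\Gamma$ with input $\eta$ generates the same trajectory as the gain $K$ with input $(I-L_\Gamma)^{-1}\eta$. Thus
\begin{equation}\label{eq:change}
G_{K+\Gamma}=(I-L_\Gamma)^{-\top}G_K(I-L_\Gamma)^{-1}.
\end{equation}
Hence $K\mapsto M_K$ is smooth in the trace norm. By Lemma~\ref{lem:forms}(a), $\Psi_K(\tau)$ is $C^2$ in $(K,\tau)$, and on compact subsets of $\mathcal S$ its derivatives are bounded uniformly in $\tau$.

Write $M=M_K$. Let $O_t:=\Pi_t\Lambda L_{E_K}\Lambda$ be row $t$ of the strictly lower triangular part of $M$. For $k\ge0$, let $U_k$ multiply each block $t\ge k$ by an independent uniform sign and fix the other blocks. The map $W\mapsto W^{[k]}:=\E[U_kWU_k]$ deletes the off-diagonal blocks that have an index at least $k$. It is therefore an orthogonal projection for the Frobenius inner product, and
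\begin{equation}\label{eq:off}
M-M^{[k]}=\sum_{t\ge k}(O_t+O_t^\top),\qquad
\|M-M^{[k]}\|_F^2=2\sum_{t\ge k}\sigma_t^2\,\E\|E_Kx_t\|^2.
\end{equation}

The remaining identities hold for any $M$ and $g$ as in Lemma~\ref{lem:forms}(b). The array $\pi^k_{ij}:=\E[(v_i^\top U_kv_j)^2]$ is symmetric and has unit row sums. For trace-class $V=\sum_if_iv_iv_i^\top$ and $W=\sum_if'_iv_iv_i^\top$, it follows that
\[
\tr\big(V(W-W^{[k]})\big)=\sum_{i,j}\pi^k_{ij}f_i(f_i'-f_j')=\frac12\sum_{i,j}\pi^k_{ij}(f_i-f_j)(f'_i-f'_j).
\]
Set $\beta^k_{ij}:=\frac12\pi^k_{ij}(\lambda_i-\lambda_j)^2\ge0$. Taking $V,W\in\{M,g\}$ and using \eqref{eq:divided}, we obtain
\begin{equation}\label{eq:sign}
\begin{gathered}
\|M-M^{[k]}\|_F^2=\sum_{i\ne j}\beta^k_{ij},\qquad
\tr\big(g(M-M^{[k]})\big)=\sum_{i\ne j}\beta^k_{ij}\psi_{ij}(\tau),\\
\|g-g^{[k]}\|_F^2=\sum_{i\ne j}\beta^k_{ij}\psi_{ij}(\tau)^2.
\end{gathered}
\end{equation}

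\item \textbf{Proof of Proposition~\ref{prop:opt}.}
Let $d_t:=\bar u_t-K^*x_t$. On $\{Z<\infty\}$ we have $x_t\to0$. Since $E_{K^*}=0$, \eqref{eq:path} gives, for every $H$,
\[
Z\ge x_0^\top P_{K^*}x_0+\sum_{t<H}(d_t+\varepsilon_t)^\top R_{K^*}(d_t+\varepsilon_t).
\]
This also holds when $Z=\infty$. Translating a centered ellipsoid cannot increase its centered Gaussian measure \citep{anderson1955}. We replace $d_{H-1},\ldots,d_0$ by zero in that order, conditioning at step $t$ on everything except $\varepsilon_t$. No replacement decreases the probability that the right side is at most $\tau$. Letting $H\to\infty$ and using \eqref{eq:split} at $K^*$ completes the proof.\hfill$\square$

\item \textbf{Proof of Theorem~\ref{thm:descent}.}
Let $f:=\sum_i\psi_i(\tau)v_iv_i^\top$. This operator is bounded, and $fM=g$. By Lemma~\ref{lem:forms}(b) and \eqref{eq:change}, the left side of \eqref{eq:master} equals $2\tr(f\Lambda G_KL_{E_K}\Lambda)$. We have
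\[
L_{E_K}\Lambda=\sum_{t\ge0}\Pi_tL_{E_K}\Lambda=\sum_{t\ge0}\sigma_t^{-2}\Lambda O_t,
\]
with convergence in Frobenius norm. Since $f\Lambda G_K$ is Hilbert--Schmidt, the left side of \eqref{eq:master} is the convergent series $\sum_t\sigma_t^{-2}o_t$, where $o_t:=2\tr(gO_t)$.

Let $A_k:=\sum_{t\ge k}o_t$. By \eqref{eq:off} and \eqref{eq:sign}, $A_k=\sum_{i\ne j}\beta_{ij}^k\psi_{ij}(\tau)$. Let $\Delta_0:=\sigma_0^{-2}$ and $\Delta_k:=\sigma_k^{-2}-\sigma_{k-1}^{-2}$ for $k\ge1$. These numbers are nonnegative by Assumption~\ref{as}. Summation by parts gives
\[
\sum_{t<H}\sigma_t^{-2}o_t=\sum_{k<H}\Delta_kA_k-\sigma_{H-1}^{-2}A_H.
\]
Since $\sigma_t^2$ is nonincreasing, Abel's inequality gives
\[
|A_H|\le\sigma_H^2\sup_{H'\ge H}\Big|\sum_{t=H}^{H'}\sigma_t^{-2}o_t\Big|=o(\sigma_H^2).
\]
The boundary term therefore vanishes, and
\[
\big\langle\nabla_K\Prob(Z_K>\tau),E_K\big\rangle=\sum_{i\ne j}\beta_{ij}\psi_{ij}(\tau),\qquad\beta_{ij}:=\sum_{k\ge0}\Delta_k\beta_{ij}^k\ge0.
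\]
The weights $\beta_{ij}$ do not depend on $\tau$. By \eqref{eq:off}, \eqref{eq:sign}, and \eqref{eq:fazel}, their sum is
\[
2\sum_{k\ge0}\Delta_k\sum_{t\ge k}\sigma_t^2\,\E\|E_Kx_t\|^2=2\sum_{t\ge0}\E\|E_Kx_t\|^2=\langle\nabla J_\pi(K),E_K\rangle.
\]
If $E_K\neq0$, let $\widetilde\psi_K$ be the mixture of the $\psi_{ij}$ with weights proportional to $\beta_{ij}$. If $E_K=0$, let $\widetilde\psi_K:=\psi_{12}$. This proves \eqref{eq:master}, and Lemma~\ref{lem:forms}(c) gives \eqref{eq:ratio}.\hfill$\square$

\item \textbf{Proof of Theorem~\ref{thm:quantile}.}
Since $\psi_K>0$, the implicit function theorem shows that $q_\alpha$ is $C^2$, with gradient $\nabla_K\Prob(Z_K>\tau)/\psi_K(\tau)$ at $\tau=q_\alpha(K)$. Theorem~\ref{thm:descent} then gives
\begin{equation}\label{eq:rates}
a_\alpha\langle\nabla J_\pi,E_K\rangle\le\langle\nabla q_\alpha,E_K\rangle\le b_\alpha\langle\nabla J_\pi,E_K\rangle.
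\end{equation}
By \eqref{eq:fazel}, $\langle\nabla J_\pi,E_K\rangle\ge2\|E_K\|_F^2\ge2(J_\pi-J_\pi^*)/C_0$. The flow \eqref{eq:flow} therefore stays in a compact sublevel set of $J_\pi$, exists for all time, and converges to $K^*$. Integrating \eqref{eq:rates} along the flow gives \eqref{eq:gaps}. The first inequality in \eqref{eq:rates} and Cauchy--Schwarz give $\|\nabla q_\alpha\|_F\ge2a_\alpha\|E_K\|_F$. Combining this with \eqref{eq:gaps} and \eqref{eq:fazel} gives \eqref{eq:qgd}.\hfill$\square$

\item \textbf{Proof of Corollary~\ref{cor:phi}.}
Since $Z_K$ has a density,
\[
\Phi(K)=\varphi(0+)+\int_{(0,\infty)}\Prob(Z_K>\tau)\,d\varphi(\tau),
\]
where $d\varphi$ is a nonzero measure of mass at most one. The uniform derivative bounds give $\Phi\in C^2$. Positivity of $\psi_K$ on $(0,\infty)$ gives $\Phi<\sup\varphi$.

Assume $\mathcal K$ is nonempty, and choose $\tau$ with $\varphi(\tau)>b$. On $\mathcal K$ we have $\Prob(Z_K\le\tau)\ge a:=1-b/\varphi(\tau)$. Lemma~\ref{lem:forms}(d) gives $J_\pi\le7\tau/a^3$ there, so $\mathcal K$ is compact.

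By Theorem~\ref{thm:descent}, $\langle\nabla\Phi,E_K\rangle=\langle\nabla J_\pi,E_K\rangle\int\widetilde\psi_K\,d\varphi$. Each $\psi_{ij}$ is an average of translates of $\psi_K$, so
\[
\frac1{80}\int\Psi_K^4\psi_K\,d\varphi\le\int\widetilde\psi_K\,d\varphi\le\sup_\tau\psi_K(\tau).
\]
The left side is positive and continuous in $K$, and the right side is bounded on $\mathcal K$. Hence $\nabla\Phi(K)\ne0$ for $K\ne K^*$, the flow leaves $\mathcal K$ invariant, and \eqref{eq:rates} holds for $\Phi$ on $\mathcal K$ with some positive constants. The argument for Theorem~\ref{thm:quantile} gives the two inequalities. In particular, $K^*$ is a minimizer and hence is stationary.\hfill$\square$

\item \textbf{Proof of Theorem~\ref{thm:pg}.}
Take $\mathcal K$ as in Corollary~\ref{cor:phi}, with $\Phi(K_0)<b<\sup\varphi$. There is $\lambda\in(0,1)$ such that $F_K^j$ and its derivative in $K$ have norm at most $C\lambda^j$ on $\mathcal K$. Since $\sigma_{t+1}/\sigma_t\to1$, we have $\sigma_{t-j}\le C\lambda^{-j/2}\sigma_t$ for $0\le j\le t$. Consequently, the linear map $X_t:\xi\mapsto(Q^{1/2}x_t,R^{1/2}u_t)$ and its derivative in $K$ have Frobenius norm at most $C\sigma_t$.

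The operator of $Z_K-Z_K^H$ is $\sum_{t\ge H}X_t^\top X_t$. It and its derivative thus have trace norm at most $Cs_H$, where $s_H:=\sum_{t\ge H}\sigma_t^2$. Let $\Phi_H(K):=\E[\varphi(Z_K^H)]$. For small $s_H$, the eighth eigenvalue is bounded below on the segment between the operators of $Z_K^H$ and $Z_K$, uniformly on $\mathcal K$. Lemma~\ref{lem:forms}(a), integrated against $d\varphi$, then gives $\|\nabla\Phi_H-\nabla\Phi\|_F\le Cs_H$.

Suppose $K_k\in\mathcal K$. The likelihood-ratio formula for a finite Gaussian trajectory shows that $\widehat g_k$ has conditional mean $\nabla\Phi_H(K_k)$. The scores $\sigma_t^{-2}\varepsilon_tx_t^\top$ are martingale differences and $|Y|\le1$. The conditional variance of $\widehat g_k$ is therefore at most
\[
\frac mN\sum_{t<H}\sigma_t^{-2}\,\E\|x_t\|^2\le\frac{CH}N.
\]
Fix a small $c_2>0$. If the constant in the theorem is large enough, Chebyshev's inequality gives $\|\widehat g_k-\nabla\Phi(K_k)\|_F^2\le c_2\epsilon$ with conditional probability at least $1-\delta/T$.

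Choose a compact neighborhood of $\mathcal K$ in $\mathcal S$. Take $\zeta$ so small that, on this event, the update segment stays in the neighborhood, and $1/\zeta$ bounds the Hessian of $\Phi$ there. Taylor's inequality and Corollary~\ref{cor:phi} then give
\[
\Phi(K_{k+1})-\Phi(K^*)\le(1-c\zeta)\big(\Phi(K_k)-\Phi(K^*)\big)+\zeta c_2\epsilon/2.
\]
For small $c_2$, this recursion keeps the iterates in $\mathcal K$. A union bound shows that, with probability at least $1-\delta$,
\[
\Phi(K_T)-\Phi(K^*)\le e^{-c\zeta T}+c_2\epsilon/(2c).
\]
Corollary~\ref{cor:phi} and \eqref{eq:deploy} complete the proof.\hfill$\square$

\item \textbf{Proof of Proposition~\ref{prop:fit}.}
The matrix $S':=\widehat\E\sum_{t<H}x_tx_t^\top\succeq\Sigma'$ is positive definite, so $K'$ is unique. The normal equations give $\widehat\E\sum_{t<H}r_tx_t^\top=0$. Summing the outer products of $x_{t+1}=F_{K'}x_t+Br_t$ gives
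\[
S'=F_{K'}S'F_{K'}^\top+\Sigma'+B\Xi B^\top.
\]
Lyapunov's theorem gives $K'\in\mathcal S$. Integrating \eqref{eq:path} at $K'$ gives \eqref{eq:fit}.\hfill$\square$

\item \textbf{Proof of Theorem~\ref{thm:ce}.}
\emph{Step 1: a Lyapunov function.} For an integrable random variable $Z$ with a continuous distribution, let
\[
\varrho(Z):=\min\{\E[Z\one_{\mathcal A}]:\Prob(\mathcal A)=\alpha\}.
\]
The minimum is attained by the event that $Z$ is at most its $\alpha$-quantile. Define $V(K):=\varrho(\bar Z_K)-\varrho(\bar Z_{K^*})$ and $\kappa:=\alpha^3/7$. The difference $\bar Z_K-\bar Z_{K^*}$ is a positive semidefinite form with mean $J_\pi(K)-J_\pi^*$. Using the minimizing events of $\bar Z_K$ and $\bar Z_{K^*}$ in turn, together with Lemma~\ref{lem:forms}(d), we get
\begin{equation}\label{eq:V}
\kappa\big(J_\pi(K)-J_\pi^*\big)\le V(K)\le J_\pi(K)-J_\pi^*.
\end{equation}

Fix $K\in\mathcal S$ with $J:=J_\pi(K)\le2J_0/\kappa$. Write $S=S_K$, $M=M_K$, and $\bar M=M^{[0]}$, so that $\bar Z_K=Z_{\bar M}$. Set $\nu:=\|M\|_F$ and $h:=\|M-\bar M\|_F$. Then
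\begin{equation}\label{eq:scales}
\nu\le J\le\sqrt d\,\nu,\qquad h^2\ge2\sigma_0^2\|E_K\|_F^2.
\end{equation}
The upper bound on $J=\tr P_K+s\tr R_K$ follows from Cauchy--Schwarz and $\nu^2\ge\|P_K\|_F^2+\|R_K\|_F^2\sum_t\sigma_t^4$. The bound on $h$ is the term $t=0$ of \eqref{eq:off}.

Define $y_t:=(S^{-1/2}x_t,s^{-1/2}\varepsilon_t)$ and $\Theta:=\sum_ty_ty_t^\top$, so that $\E\Theta=I$. With $w$ as in \eqref{eq:pop}, let
\[
\Theta_w:=\E[w\Theta],\qquad\Sigma_w:=\E[wx_0x_0^\top],\qquad S_w:=\E\Big[w\sum_tx_tx_t^\top\Big].
\]
Lemma~\ref{lem:forms}(d), applied in each direction, gives
\begin{equation}\label{eq:moments}
\kappa I\preceq\Theta_w\preceq I,\qquad\kappa I\preceq\Sigma_w\preceq I,\qquad S_w\succeq\kappa S.
\end{equation}
The step $D:=K^+-K$ satisfies $DS_w=\E[w\sum_t\varepsilon_tx_t^\top]$.

\emph{Step 2: selection lowers the cost.} Let $M':=(M+\bar M)/2$, and let $w'$ and $g'$ be the minimizing indicator and the operator of Lemma~\ref{lem:forms} for $Z_{M'}$ at level $\alpha$. The operator $M-M'=M'-M'^{[0]}$ has trace zero and Frobenius norm $h/2$. Also $\|M'\|_F\le\nu$. Lemma~\ref{lem:forms}(b,c) and \eqref{eq:sign} give
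\[
\varrho(Z_K)\le\E[w'Z_K]=\varrho(Z_{M'})-2\tr\big(g'(M'-M'^{[0]})\big)\le\varrho(Z_{M'})-ch^2/\nu.
\]
The minimizing indicator $\bar w$ of $\bar Z_K$ is invariant under sign changes of the $\varepsilon_t$. Hence $\varrho(Z_{M'})\le\E[\bar wZ_{M'}]=\varrho(\bar Z_K)$, and
\begin{equation}\label{eq:gain}
\varrho(Z_K)\le\varrho(\bar Z_K)-ch^2/\nu.
\end{equation}

\emph{Step 3: the step is short.} For any $\Gamma$, the operator $O_\Gamma:=\Lambda(L_\Gamma+L_\Gamma^\top)\Lambda$ represents $2\sum_t\varepsilon_t^\top\Gamma x_t$. It has zero diagonal blocks, and
\[
\|O_\Gamma\|_F^2=2\sum_t\sigma_t^2\,\E\|\Gamma x_t\|^2\le2\sigma_0^2\|\Gamma S^{1/2}\|_F^2.
\]
Let $g$ be the operator of Lemma~\ref{lem:forms} for $M$ at $\tau=q_\alpha(K)$. Part (b) of that lemma gives $\langle DS_w,\Gamma\rangle=-\tr((g-g^{[0]})O_\Gamma)$. Part (c) and \eqref{eq:sign} give $\|g-g^{[0]}\|_F\le Ch/\nu$. Maximizing over $\Gamma$ with $\|\Gamma S^{1/2}\|_F=1$ and using \eqref{eq:moments}, we obtain
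\begin{equation}\label{eq:short}
\tr(DS_wD^\top)\le\kappa^{-1}\|DS_wS^{-1/2}\|_F^2\le C\sigma_0^2h^2/\nu^2.
\end{equation}

\emph{Step 4: comparison with a new gain.} Let $K'\in\mathcal S$ be any gain such that
\begin{equation}\label{eq:apriori}
\tr P_{K'}+s\tr R_{K'}\le4J/\kappa.
\end{equation}
We apply \eqref{eq:path} at $K'$ to trajectories generated by $K$, so that $r_t=\varepsilon_t-(K'-K)x_t$. Completing the square gives
\[
\E\Big[w\sum_tr_tx_t^\top\Big]=(K^+-K')S_w,\qquad
\E\Big[w\sum_tr_tr_t^\top\Big]\succeq\E\Big[w\sum_t\varepsilon_t\varepsilon_t^\top\Big]-DS_wD^\top.
\]
Since $\E[wZ_K]=\varrho(Z_K)$, it follows that
\begin{equation}\label{eq:compare}
\varrho(\bar Z_{K'})\le\E[w\bar Z_{K'}]\le\varrho(Z_K)+\tr(R_{K'}DS_wD^\top)+2\langle E_{K'},(K'-K^+)S_w\rangle.
\end{equation}
By \eqref{eq:apriori} and $J\ge\lambda_Q$, we have $\|R_{K'}\|\le CJ\min\{1/s,\|B\|^2+\|R\|/\lambda_Q\}$. Then \eqref{eq:short}, \eqref{eq:scales}, and \eqref{eq:spread} bound the trace in \eqref{eq:compare} by $Cc_1h^2/\nu$. We choose $c_1$ so that this is at most half of the decrease in \eqref{eq:gain}. By \eqref{eq:scales}, \eqref{eq:fazel}, and \eqref{eq:V},
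\[
\frac{h^2}{\nu}\ge\frac{2\sigma_0^2V(K)}{C_0J}\ge\frac{\kappa\sigma_0^2V(K)}{C_0J_0}.
\]
Therefore
\begin{equation}\label{eq:step}
V(K')\le(1-\gamma)V(K)+2\langle E_{K'},(K'-K^+)S_w\rangle.
\end{equation}
Here $\gamma<1$, because $C_0\ge1/\lambda_{\min}(R)$ and $J_0\ge\sigma_0^2\lambda_{\min}(R)$.

\emph{Step 5: iteration.} Apply Proposition~\ref{prop:fit} with $\widehat\E[\,\cdot\,]=\E[w\,\cdot\,]$. Then $\Sigma'=\Sigma_w\succeq\kappa I$. The matrix $\Xi/s$ is a Schur complement of $\Theta_w$, so $\Xi\succeq\kappa sI$. Hence $K^+\in\mathcal S$, and \eqref{eq:fit} shows that $K^+$ satisfies \eqref{eq:apriori}. Now \eqref{eq:step} gives $V(K^+)\le(1-\gamma)V(K)$. By \eqref{eq:V}, $V(K_k)\le V(K_0)$ implies $J_\pi(K_k)\le J_0/\kappa$, so the argument applies at every iteration. A final use of \eqref{eq:V} gives the claim.\hfill$\square$

\item \textbf{Proof of Theorem~\ref{thm:samples}.}
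Condition on an iterate $K\in\mathcal S$ with $J\le2J_0/\kappa$, and keep the notation of the preceding proof. Let $K'$ be the next iterate. Let $\widehat\E$ denote $1/N$ times the sum over the elite rollouts, and define
\[
\widehat\Theta:=\widehat\E\sum_{t<H}y_ty_t^\top,\qquad\Sigma':=\widehat\E[x_0x_0^\top-x_Hx_H^\top].
\]
We first show that, with probability at least $1-\delta/T$,
\begin{equation}\label{eq:conc}
\|\widehat\Theta-\Theta_w\|_F+\|\Sigma'-\Sigma_w\|_F\le\vartheta:=Cp\,\iota^{3/2}/\sqrt N,\qquad\iota:=\log(pNT/\delta).
\end{equation}
For the analysis, extend each rollout to infinite length. Let $\delta':=c\delta/T$ with $c$ small, and let $a:=(\delta'/N^2)^2$.

\emph{Step 1: truncation.} Let $e_t:=\E[x_t^\top P_Kx_t]$. Since $\|P_K\|\le J$ and $s\tr R_K\le J$, we have $e_0\le J$ and
\[
e_{t+1}\le(1-\lambda_Q/J)e_t+J(1-1/\ell)^t.
\]
It follows that
\[
\E[Z_K-Z_K^H]=e_H+\tr R_K\sum_{t\ge H}\sigma_t^2\le Ct_0Je^{-cH/t_0}.
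\]
We have $S\succeq I$, $J/\lambda_Q\le Ct_0$, and $J/\nu\le\sqrt{2pt_0}$. The choice of $H$ therefore ensures
\[
\E\Big[\frac{Z_K-Z_K^H}{\nu}+\|x_H\|^2+\sum_{t\ge H}\|y_t\|^2\Big]\le Cpt_0^2e^{-cH/t_0}\le\frac{a\delta'}N.
\]
By Markov's inequality, the bracket is at most $a$ for all $N$ rollouts, except with probability $\delta'$. By \eqref{eq:cw}, all pairs of infinite-horizon costs differ by more than $a\nu$, except with probability $CN^2\sqrt a=C\delta'$. On these events, truncation does not change the ranking. It changes $\widehat\Theta$ and $\Sigma'$ by at most $a\le1/N$.

\emph{Step 2: sampling.} Each entry of $\Theta$ or $x_0x_0^\top$ is bounded in absolute value by a positive semidefinite Gaussian form of mean one. It is therefore subexponential with an absolute constant. Except with probability $C\delta'$, the following three statements hold.
\begin{itemize}
\item By a union bound, all these entries are at most $C\iota$ in absolute value, for all rollouts.
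\item By Bernstein's inequality, the sample means of $w\Theta$ and $wx_0x_0^\top$ are entrywise within $C(\sqrt{\iota/N}+\iota/N)$ of $\Theta_w$ and $\Sigma_w$.
\item By Hoeffding's inequality, the number of rollouts with $w=1$ differs from $\lceil\alpha N\rceil$ by at most $C\sqrt{N\iota}$.
\end{itemize}
The elite set and the set of rollouts with $w=1$ are nested. Replacing one by the other thus changes each entry by at most $C\iota^{3/2}/\sqrt N$. This proves \eqref{eq:conc}.

\emph{Step 3: perturbed descent.} For any prescribed $c_3>0$, a large enough constant in the condition on $N$ gives $\vartheta^2\le c_3\gamma^2\lambda_Q\epsilon/J_0^2\le c_3$. We may thus assume $\vartheta\le\kappa/2$. Then $\frac\kappa2I\preceq\widehat\Theta\preceq2I$ and $\Sigma'\succeq\frac\kappa2I$, and the residual matrix satisfies $\Xi\succeq\frac\kappa2sI$. The stage cost is a positive semidefinite quadratic form in $y_t$ whose matrix has trace $J$, so $\widehat\E\sum_{t<H}c_t\le2J$. Proposition~\ref{prop:fit} shows that $K'$ is stabilizing and satisfies \eqref{eq:apriori}. Hence \eqref{eq:step} applies.

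In block notation, $K'-K=s^{1/2}\widehat\Theta_{21}\widehat\Theta_{11}^{-1}S^{-1/2}$. The same formula with $\Theta_w$ gives $K^+-K$, and $S_w=S^{1/2}(\Theta_w)_{11}S^{1/2}$. Since $\|S\|\le J/\lambda_Q$, \eqref{eq:conc} gives
\[
\|(K'-K^+)S_w\|_F\le C\vartheta\sqrt{sJ/\lambda_Q}.
\]
By \eqref{eq:fazel}, \eqref{eq:apriori}, and \eqref{eq:V}, we also have $\|E_{K'}\|_F^2\le CJV(K')/s$. The last term of \eqref{eq:step} is therefore at most
\[
C\vartheta J_0\sqrt{V(K')/\lambda_Q}\le\frac\gamma2V(K')+\frac{C\vartheta^2J_0^2}{\gamma\lambda_Q}.
\]
For small $c_3$, rearranging gives $V(K')\le(1-\gamma/2)V(K)+\gamma\kappa\epsilon/4$.

As long as \eqref{eq:conc} holds at each iteration, we obtain $V(K_k)\le(1-\gamma/2)^kV(K_0)+\kappa\epsilon/2$. By \eqref{eq:V}, this maintains $J_\pi(K_k)\le2J_0/\kappa$. A union bound over the $T$ iterations and the choice of $T$ give $V(K_T)\le\kappa\epsilon$ with probability at least $1-\delta$. The result follows from \eqref{eq:V} and \eqref{eq:deploy}.\hfill$\square$

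\item\label{it:example} \textbf{Monotone decay cannot be dropped from Theorem~\ref{thm:descent}.}
Take $n=3$, $m=1$, $R=1$, $B=\mathbf e_3$, and $K=(9,-4,2)$. Choose $A$ so that $F_K$ maps $\mathbf e_1\mapsto\mathbf e_2\mapsto\mathbf e_3\mapsto0$. First consider the limiting case $Q=0$, $x_0=a\mathbf e_1$, $\varepsilon_1=b$, and $\varepsilon_t=0$ for $t\ne1$. Direct computation gives $E_K=(1,0,2)$ and, along the flow \eqref{eq:flow} at $K$,
\[
Z_K=101a^2+5b^2,\qquad\dot Z_K=-2(5a^2+10ab+4b^2).
\]
The derivative is positive at $b=-a\ne0$. If $a$ and $b$ have variances $1/101$ and $1/5$, the cost is the identity form in the two standardized variables. Its largest eigenvalue $\lambda_{\max}$ is therefore strictly larger after a short fixed time along the flow.

By continuity, this remains true for small $Q\succ0$, a small full-rank perturbation of $\Sigma_0$, and positive $\sigma_t$ with $\sum_{t\ne1}\sigma_t^2$ small. The flow commutes with the normalization of $\Sigma_0$. Since $\log\Prob(Z_K>\tau)\sim-\tau/(2\lambda_{\max})$ as $\tau\to\infty$, all quantiles at levels sufficiently close to one increase.\hfill$\square$
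\end{enumerate}

\end{document}
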